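\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[utf8]{inputenc}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bchi}{\bm{\mathcal{X}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Markov Classifiers by a Three-Term Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Varando, Bielza,
Larra\~naga and Riccomagno that characterizes the discrimination functions of
Markov network classifiers. The linear constraint attached to a missing edge is
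read as a three-term recurrence, which trades a function for three functions of
fewer variables. The decomposition over cliques follows at once by induction.
No M\"obius inversion is used and no potentials have to be defined. The passage
from pairs of nodes to separated sets of nodes, which the original proof takes
from the literature, comes out as a corollary.
\end{abstract}

\section{Introduction}

A generative classifier models the predictors and the class jointly, and decides
by the sign of the posterior log-odds, its discrimination function. Independence
assumptions in the model limit the discrimination functions that can occur.

\citet{varando15} described these functions for Bayesian network classifiers.
\citet[Theorem~1]{varando18} showed that, for an undirected graph, they are
exactly the functions annihilated by certain second order differences, and also
exactly the sums of functions of the cliques. Their argument relies on the
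equivalence of the pairwise and global Markov properties, and on M\"obius
inversion as used by \citet{grimmett73} and \citet{lauritzen96} to prove the
theorem of \citet{hc71}. The latter theorem contains the same difficulty, so its
other proofs are also relevant. They include those of \citet{besag74},
\citet{ripley77}, \citet[Section~7.1]{grimmett10}, \citet{sergeant19} and
\citet{borkar}.

In this article we prove the whole theorem of \citet{varando18} from the
definitions. Its one substantial implication takes a single identity and an
induction of three sentences. The identity is classical, and it also drives the
two proofs closest to ours, those of \citet{ripley77} and \citet{grimmett10}.
The simplification lies in what is proved by induction. Those authors construct
a decomposition and keep track of its terms, whereas we only show that certain
functions belong to one fixed linear space.

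Section~\ref{sec:generative} sets the notation. Sections~\ref{sec:diff}
and~\ref{sec:ci} recall the difference operator and its link with conditional
independence. The theorem is stated and proved in Section~\ref{sec:markov}, and
applied to the joint distribution in Section~\ref{sec:joint}.
Section~\ref{sec:compare} compares the proof with earlier ones, and
Section~\ref{sec:conclusions} concludes.

\section{Generative Classifiers}
\label{sec:generative}

The setting and the definitions are those of \citet{varando18}. The predictors
$\bX=(X_1,\ldots,X_n)$ range over a product
$\bchi=\mathcal{X}_1\times\cdots\times\mathcal{X}_n$ of non-empty finite sets,
and the class $C$ ranges over $\{-1,+1\}$. For $A\subseteq[n]=\{1,\ldots,n\}$ we
put $-A=[n]\setminus A$ and $\bx_A=(x_i)_{i\in A}$. We write $\cF$ for the space
of real functions on $\bchi$, and $\cF_A$ for the subspace of those that depend
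on $\bx$ only through $\bx_A$.

\begin{definition}
A generative classifier is a distribution $\Pp$ of $(\bX,C)$ whose density
$p(\bx,c)$ is positive everywhere. Its discrimination function is
$$ f_{\Pp}(\bx)=\ln p(\bx,+1)-\ln p(\bx,-1). $$
\end{definition}

\section{Discrimination Functions Under the Markov Property}

\subsection{Difference Operator}
\label{sec:diff}

Fix an arbitrary point $\bx^0\in\bchi$, called the center.

\begin{definition}
For $A\subseteq[n]$ and $f\in\cF$, put
$\Delta_Af(\bx)=f(\bx)-f(\bx^0_A,\bx_{-A})$. We abbreviate $\Delta_{\{i\}}$ to
$\Delta_i$.
\end{definition}

These operators are linear, and for disjoint $A$ and $B$,
\begin{equation}\label{eq:second}
\Delta_A\Delta_Bf(\bx)=f(\bx)-f(\bx^0_A,\bx_{-A})-f(\bx^0_B,\bx_{-B})
+f(\bx^0_{A\cup B},\bx_{-(A\cup B)}).
\end{equation}

\subsection{Conditional Independence}
\label{sec:ci}

Probability enters only through the usual cross-product criterion for
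independence in a two-way table.

\begin{lemma}\label{lem:ci}
Let $p$ be the density of a generative classifier and let $A,B\subseteq[n]$ be
disjoint. Then $\bX_A\indep\bX_B\mid(\bX_{-(A\cup B)},C)$ if and only if
$\Delta_A\Delta_B\ln p(\cdot,c)\equiv0$ for both values of $c$.
\end{lemma}

\begin{proof}
Fix $c$ and $\bx_{-(A\cup B)}$, and view $p$ as a positive table
$q(\bx_A,\bx_B)$. The conditional density of $(\bX_A,\bX_B)$ is proportional to
$q$, so independence means that $q$ is a product $u(\bx_A)v(\bx_B)$. Every such
product satisfies
$$ q(\bx_A,\bx_B)\,q(\bx^0_A,\bx^0_B)=q(\bx_A,\bx^0_B)\,q(\bx^0_A,\bx_B)
\quad\text{for all }\bx_A,\bx_B. $$
Conversely, dividing this equation by $q(\bx^0_A,\bx^0_B)$ displays $q$ as such
a product. By~\eqref{eq:second}, the logarithm of the equation is
$\Delta_A\Delta_B\ln p(\bx,c)=0$.
\end{proof}

\subsection{Markov Classifiers}
\label{sec:markov}

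Let $\cG$ be an undirected graph on $[n]$. A \emph{missing edge} is a pair of
distinct non-adjacent nodes. A set of nodes is \emph{complete} if it contains no
missing edge; in particular, the empty set and the singletons are complete. Two
disjoint sets $A,B$ are \emph{separated} by $-(A\cup B)$ if every path from $A$
to $B$ meets $-(A\cup B)$.

\begin{definition}
A generative classifier is $\cG$-Markov if
$X_i\indep X_j\mid(\bX_{-\{i,j\}},C)$ for every missing edge $\{i,j\}$.
\end{definition}

The equivalence of \textit{(i)}, \textit{(ii)} and \textit{(iii)} below is
Theorem~1 of \citet{varando18}. Item \textit{(iv)} is added to organize the
proof.

\begin{theorem}\label{theo:main}
Let $f\in\cF$ and let $\cG$ be an undirected graph on $[n]$. The following are
equivalent.
\begin{itemize}
\item[(i)] $f=f_{\Pp}$ for some $\cG$-Markov classifier $\Pp$.
\item[(ii)] $\Delta_A\Delta_Bf\equiv0$ whenever $-(A\cup B)$ separates $A$ and
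$B$.
\item[(iii)] $f=\sum_{K\text{ complete}}g_K$ for some functions $g_K\in\cF_K$.
\item[(iv)] $\Delta_i\Delta_jf\equiv0$ for every missing edge $\{i,j\}$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{(iv) implies (iii).} Let $\cL$ be the linear space of all sums as in
\textit{(iii)}, and put $f_S(\bx)=f(\bx_S,\bx^0_{-S})$ for $S\subseteq[n]$, so
that $f=f_{[n]}$.

We show that $f_S\in\cL$ by induction on $|S|$. If $S$ is complete, then
$f_S\in\cF_S\subseteq\cL$. Otherwise $S$ contains a missing edge $\{i,j\}$, the
equation $\Delta_i\Delta_jf=0$ at the point $(\bx_S,\bx^0_{-S})$ reads
\begin{equation}\label{eq:rec}
f_S=f_{S\setminus\{i\}}+f_{S\setminus\{j\}}-f_{S\setminus\{i,j\}},
\end{equation}
and the three functions on the right lie in $\cL$ by induction.

\medskip
\textit{(iii) implies (ii).} No edge joins separated sets $A$ and $B$, so each
complete $K$ is disjoint from one of them. Hence $g_K$ does not depend on
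$\bx_A$ or does not depend on $\bx_B$. In either case the four terms of
$\Delta_A\Delta_Bg_K$ in~\eqref{eq:second} cancel in pairs.

\medskip
\textit{(ii) implies (iv).} The two nodes of a missing edge are separated by the
remaining nodes.

\medskip
\textit{(i) is equivalent to (iv).} Let $\{i,j\}$ range over the missing edges.
Under \textit{(i)}, Lemma~\ref{lem:ci} shows that $\Delta_i\Delta_j$ annihilates
$\ln p(\cdot,+1)$ and $\ln p(\cdot,-1)$, and hence their difference $f$. Under
\textit{(iv)}, take $p(\bx,c)$ proportional to $\exp(cf(\bx)/2)$. Then
$f_{\Pp}=f$ and
$\Delta_i\Delta_j\ln p(\cdot,c)=\frac c2\Delta_i\Delta_jf\equiv0$, so $\Pp$ is
$\cG$-Markov by Lemma~\ref{lem:ci}.
\end{proof}

The last paragraph of the proof, including the choice of $p$, is the argument of
\citet{varando18} restricted to pairs of nodes.

\begin{remark}\label{rem:center}
The center was arbitrary and does not occur in \textit{(iii)}. Thus
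\textit{(ii)} holds for one center if and only if it holds for all of them.
\end{remark}

Running the recurrence produces a decomposition explicitly.

\begin{example}
Let $\cG$ be the four-cycle with missing edges $\{1,3\}$ and $\{2,4\}$, and
write $f_{24}$ for $f_{\{2,4\}}$, and so on. Applying~\eqref{eq:rec} first with
$\{1,3\}$ and then with $\{2,4\}$ gives
\begin{align*}
f&=f_{234}+f_{124}-f_{24}\\
 &=(f_{34}+f_{23}-f_3)+(f_{14}+f_{12}-f_1)-(f_4+f_2-f_\emptyset),
\end{align*}
and every index set in the last line is complete.
\end{example}

\subsection{Application to the Joint Distribution}
\label{sec:joint}

The first claim below is the Hammersley--Clifford factorization for classifiers.
The second is the form of the global Markov property on which the original proof
of Theorem~\ref{theo:main} depends. Neither was used above.

\begin{corollary}\label{cor:joint}
Let $p$ be the density of a $\cG$-Markov classifier. Then
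$\ln p(\cdot,c)\in\sum_{K\text{ complete}}\cF_K$ for both values of $c$.
Moreover, $\bX_A\indep\bX_B\mid(\bX_{-(A\cup B)},C)$ whenever $-(A\cup B)$
separates $A$ and $B$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:ci}, each function $\ln p(\cdot,c)$ satisfies item
\textit{(iv)} of Theorem~\ref{theo:main}. It therefore satisfies \textit{(iii)},
which is the first claim, and \textit{(ii)}, which gives the second by
Lemma~\ref{lem:ci}.
\end{proof}

\section{Comparison With Earlier Proofs}
\label{sec:compare}

\citet{varando18} go from \textit{(i)} directly to \textit{(ii)}, and so they
need to know beforehand that the pairwise Markov property implies the global
one. Reaching \textit{(ii)} through \textit{(iii)}, as one commonly does for
Markov fields, avoids this. By Remark~\ref{rem:center}, no lemma on changing the
center is needed either. The rest of the comparison concerns the step from
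\textit{(iv)} to \textit{(iii)}, and we describe the earlier arguments in
additive notation.

\paragraph{Canonical potentials.}
\citet{grimmett73}, \citet{lauritzen96} and \citet{varando18} define
$g_A=\sum_{S\subseteq A}(-1)^{|A\setminus S|}f_S$ and recover $f$ by M\"obius
inversion. They then regroup the alternating sum to show that $g_A$ vanishes
when $A$ is not complete. Each group is an instance of~\eqref{eq:rec}. Our proof
keeps that identity and drops the definition, the inversion and the regrouping.
\citet{besag74} also sets up an expansion over all subsets first, and then shows
that the unwanted terms vanish. The device of freezing coordinates at a
reference point goes back to \citet{hc71} and \citet{brook64}.

\paragraph{Recursive potentials.}
\citet{ripley77}, working with point processes, use the multiplicative form
of~\eqref{eq:rec} in an induction on the size of the configuration. They define
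interaction functions recursively and prove that these reproduce the density.
This requires matching the clique terms of the three smaller configurations with
those of the larger one. In our induction the three decompositions need not be
related in any way, so there is nothing to define or to match.

\paragraph{Successive refinement.}
\citet[Section~7.1]{grimmett10}, who names the result after \citet{brook64},
treats the missing edges one at a time. At each stage the substitutions
in~\eqref{eq:rec} are made in every term of the current decomposition. One
checks that no term now involves both nodes of the new pair, and that this
remains true of the earlier pairs. Our induction applies the hypothesis only to
$f$ itself, so it has no current decomposition to transform and no such
invariant to maintain.

\paragraph{Auxiliary theorems.}
\citet{sergeant19} first proves a general formula for the intersection of two
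sums of spaces $\cF_A$, and then applies it over all missing edges.
\citet{borkar} builds on a characterization of the changes of measure that
preserve conditional independence. Our proof that \textit{(iv)} implies
\textit{(iii)} uses no auxiliary result.

\section{Conclusions}
\label{sec:conclusions}

The characterization of the discrimination functions of Markov classifiers
follows from the cross-product criterion and the recurrence~\eqref{eq:rec}. We
claim no novelty for the theorem or for these two ingredients. The contribution
is the observation that the recurrence is enough by itself, because a linear
space containing its three right-hand terms also contains its left-hand side.
The only thing given up is the closed formula for the canonical potentials,
which is not part of the theorem.

\end{document}
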